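# Alternating Minimization for Mixed Linear Regression Has Exponent Exactly 3/2, without Sample Splitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Alternating Minimization (AM) for a mixture of two linear regressions with $n$ Gaussian covariates in dimension $d$. Ghosh and Ramchandran proved a super-linear upper bound with exponent $3/2$ when every round uses fresh samples, and asked whether $3/2$ is the true exponent. We answer this for AM run on the same samples in every round. From a generic data-independent start in a ball of constant radius, the relative error satisfies
$$r_{t+1}\asymp r_t^2+\sqrt{d/n}\;r_t^{3/2},$$
with matching upper and lower bounds. Each component needs only $(1+\epsilon)d$ observations. Without noise, the recursion holds down to $\log^3 n/n$, and two more rounds recover the regressors exactly. For $n\asymp d$, exact recovery therefore takes $\log_{3/2}\log n+\mathcal O(1)$ rounds, and no fewer. The recursion also holds with Gaussian noise, down to a level set by the noise.

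## 1 INTRODUCTION

Consider the observations
$$y_i=\langle x_i,\theta_j^*\rangle+w_i,\qquad i\in J_j^*,\quad j\in\{1,2\},\tag{1}$$
where $x_i\in\mathbb R^d$, the $w_i$ are noise, and $(J_1^*,J_2^*)$ is a hidden partition of $[n]$. The task is to find $\theta_1^*$ and $\theta_2^*$. AM assigns each observation to the current regressor that fits it better, and then refits both regressors by least squares.

Yi et al (2014, 2016) [YCS14, YCS16] proved local linear convergence of AM with a fresh batch in each round. Ghosh and Ramchandran (2020) [GR20] obtained a super-linear rate for noiseless data. Take $\|\theta_1^*-\theta_2^*\|=1$ and batches of size $n_1\ge Cd$. Their main theorem maps an error $r$ to $\mathcal O(\sqrt{\log n_1}\,r^{3/2})$ when $\sqrt{\log n_1/n_1}\lesssim r\lesssim1/\log n_1$. They give a quadratic bound when also $r\gtrsim d/n_1$, and only a linear bound below $\sqrt{\log n_1/n_1}$. Their experiments reuse the data and show exponents of $1.7$ to $1.8$, also with noise. They left open the true exponent and the noisy case.

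Chandrasekher et al (2023) [CPT23] showed that the exponent $3/2$ is sharp for real phase retrieval, the symmetric analogue of (1). Their analysis also needs sample splitting. For EM on symmetric mixtures, super-linear rates are known at the population level [KHC21, LH25]. Shen and Sanghavi (2019) [SS19] give a super-linear bound for a different method, iterative trimmed least squares. Celentano et al (2025) [CCPV25] develop a state evolution for higher-order methods with reused data. Their updates are built from Lipschitz maps and smooth, strongly convex penalties, whereas the label step of AM is discontinuous.

**Our Contributions:**

- We determine the error recursion of AM without sample splitting, up to constant factors (Theorem 1). The upper bound removes both logarithmic factors of [GR20], extends the range from about $n^{-1/2}$ to about $n^{-1}$, and allows noise. The lower bound shows that neither exponent can be improved.
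- We find the number of rounds to exact recovery up to an additive constant (Theorem 2). In particular, there is no final linear phase.
- Both results hold when each component has $(1+\epsilon)d$ observations. With fewer than $d$, a regressor cannot be identified even from the true labels.

The proof builds on Gaussian conditioning [Bol14, BM11], used non-asymptotically as in [LW22]. Conditioning on a minimizer introduces a Hessian determinant, as in Kac–Rice analyses [MBB20, AMS25]. Zhang and Li (2026) [ZL26] likewise couple a matrix conditioned on an optimization history with a Gaussian matrix, for iterated linear programs. We remove the determinants by a Hölder argument familiar from Rényi differential privacy [Mir17]. Identity (6) below is a version of the leave-one-out residual formula of [EBB+13].

### 1.1 Notations

We write $\delta=d/n$ and $\ell=\log n$. The Euclidean and operator norms are $\|\cdot\|$, and $X$ is the matrix with rows $x_i^\top$. For $S\subset[n]$, the vector $x_S$ is $x$ with its entries outside $S$ set to zero, and $\mathbb R^S$ is the space of such vectors. The orthogonal projection onto $L$ is $\Pi_L$. The constants $c,C$, and those in $\lesssim$, $\asymp$ and $\mathcal O$, depend only on the parameter $K$ of Assumption 1 unless stated otherwise.

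## 2 AM WITHOUT SAMPLE SPLITTING

**Algorithm 1.** Given $(\theta_1^{(0)},\theta_2^{(0)})$, repeat for $t=0,1,\dots$:

1. Set $J_1=\{i\in[n]:|y_i-\langle x_i,\theta_1^{(t)}\rangle|\le|y_i-\langle x_i,\theta_2^{(t)}\rangle|\}$ and $J_2=[n]\setminus J_1$.
2. For $j=1,2$, set $\theta_j^{(t+1)}=\arg\min_\theta\sum_{i\in J_j}(y_i-\langle x_i,\theta\rangle)^2$.

All $n$ observations enter every round, so every iterate after the start depends on the data that it labels.

## 3 MAIN RESULTS

Fix $K\ge3$. Let $p_j=|J_j^*|/n$, $p_{\min}=\min\{p_1,p_2\}$ and $\Delta=\|\theta_1^*-\theta_2^*\|>0$.

**Assumption 1.** The partition is deterministic. The $x_i\sim\mathcal N(0,I_d)$ and $w_i\sim\mathcal N(0,\sigma^2)$ are independent, and $\sigma=0$ is allowed. Moreover,
$$p_{\min}\ge1/K,\qquad np_{\min}\ge(1+1/K)\,d,\qquad d\ge\log^2n.$$

Let $\mathsf{dist}(\theta_1,\theta_2)=\max_j\|\theta_j-\theta_j^*\|$ and $r_t=\mathsf{dist}(\theta_1^{(t)},\theta_2^{(t)})/\Delta$. We call a pair *$B$-balanced* if, for both $j$, the part of $\theta_j-\theta_j^*$ orthogonal to $\theta_1^*-\theta_2^*$ has norm at least $\mathsf{dist}(\theta_1,\theta_2)/B$. Section 4 shows that this condition is generic. Define
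$$F(r)=r^2+\sqrt\delta\,r^{3/2},\qquad r_*=\max\Big\{\frac{\log^3n}{n},\ \Big(\frac\sigma\Delta\log\frac\Delta\sigma\Big)^{2/3}\Big\},$$
where the second entry is $0$ if $\sigma=0$. Let $T$ be the first $t$ with $r_t<r_*$.

**Theorem 1.** *There are $\bar c,c,C,n_0>0$, depending only on $K$, with the following property. Let Assumption 1 hold with $n\ge n_0$ and $\sigma\le\bar c\Delta$. Let the start be independent of the data and $K$-balanced, with $r_*\le r_0\le\bar c$. Then, with probability at least $1-n^{-10}$,*
$$c\,F(r_t)\le r_{t+1}\le C\,F(r_t)\qquad\text{for every }t<T.\tag{2}$$

The exponent is thus exactly $2$ above the level $d/n$ and exactly $3/2$ below it. For $n\asymp d$,
$$\frac{\log r_{t+1}}{\log r_t}=\frac32+\mathcal O\Big(\frac1{\log(1/r_t)}\Big).$$

The proof is in Section 5. It rests on two facts:

1. After each fit, the part of $X$ that AM has not revealed can be redrawn, at a small cost in probability.
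2. The dependence of a fit on one of its own observations mainly multiplies the residual of that observation by $1-d/|J_j|$. This changes the constants in (2), but not the exponents.

### 3.1 Number of Rounds and Exact Recovery

Let
$$\Psi(r)=\log_2\log\frac1{\max\{r,\delta\}}+\log_{3/2}\log\frac1{\min\{r,\delta\}}.$$

**Theorem 2.** *Under the conditions of Theorem 1, with probability at least $1-n^{-10}$,*
$$T=\Psi(r_*)-\Psi(r_0)+\mathcal O(1)\qquad\text{and}\qquad r_{T+1}\le Cr_*^{3/2}.$$
*If $\sigma=0$, then with probability at least $1-n^{-1/3}$ the iterates first equal $(\theta_1^*,\theta_2^*)$ at time $T+1$ or $T+2$, and they remain there.*

For $\sigma=0$ and fixed $r_0$, the number of rounds to exact recovery is therefore
$$\log_2\log\frac nd+\log_{3/2}\frac{\log n}{\log(n/d)}+\mathcal O(1).$$
When the noise determines $r_*$, AM reaches $\mathsf{dist}\lesssim\sigma\log(\Delta/\sigma)$ in at most $\log_{3/2}\log(\Delta/\sigma)+\mathcal O(1)$ rounds. For $n\asymp d$, this is within a logarithmic factor of least squares with known labels. Theorem 2 is proved in the Supplementary Material.

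## 4 INITIALIZATION

Draw each $\theta_j^{(0)}$ uniformly from a ball around $\theta_j^*$, with a common radius. The pair is then $2$-balanced with probability $1-Ce^{-cd}$. So the balance condition excludes only an exponentially small fraction of starts.

The condition can also be enforced. Take any estimate with $\mathsf{dist}\le\varrho/4$ computed from separate observations, for example by the spectral method of [YCS14]. Add to each regressor an independent, uniformly random vector of length $\varrho$. Then $\mathsf{dist}\le5\varrho/4$, and both orthogonal parts are at least $\varrho/2$ with probability $1-Ce^{-cd}$. The result is $3$-balanced.

The lower bound needs some such condition. If $\sigma=0$, $r_0<1/2$ and both errors are parallel to $\theta_1^*-\theta_2^*$, then the first labels are already correct.

## 5 PROOF OF THEOREM 1

Rescale so that $\Delta=1$, and condition on the start. Put $\nu=\theta_2^*-\theta_1^*$, $a=X\nu$ and $h_j=\theta_j-\theta_j^*$. Let $s_j$ be the norm of the part of $h_j$ orthogonal to $\nu$. Let $y^{(j)}=y-X\theta_j^*$, so that
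$$y^{(1)}=a_{J_2^*}+w,\qquad y^{(2)}=-a_{J_1^*}+w.$$
Throughout, $n$ is large in terms of $K$. We use five lemmas, whose proofs are in the Supplementary Material.

### 5.1 Redrawing the unrevealed part of the design

A round consists of two *fits*, first for $j=1$ and then for $j=2$. Both use the labels computed at the start of the round. In a fit, let $J=J_j$, let $D$ be the projection onto $\mathbb R^J$, and let $b=Dy^{(j)}$. The new error $h$ minimizes $\|b-DXh\|$. Its residual $\rho=b-DXh$ satisfies $X^\top\rho=0$.

We maintain a state $(V,Z,U)$. Here $V$ has $q$ orthonormal columns, $Z=XV$, and $U$ has fewer than $q$ orthonormal columns, with $X^\top U=0$. Initially $U$ is empty and $V$ is a basis of $\mathrm{span}(\nu,h_1,h_2)$ with first column $\nu$. After a fit, write
$$h=V\alpha+\beta v,\qquad z=Xv,\qquad\gamma=U^\top\rho,\qquad u=\frac{\rho-U\gamma}{\|\rho-U\gamma\|},$$
where $\beta>0$ and $v$ is a unit vector orthogonal to $V$. Append $v,z,u$ to $V,Z,U$.

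The *transcript* consists of $w$, the initial $Z$, and the pairs $(v,z)$ of the first $N=\lceil10\log\ell\rceil$ fits. It determines the iterates, residuals and labels, because $h$ is also the minimizer over $\mathrm{span}(V,v)$.

Let $\pi_J=|J\triangle J_j^*|/n$, and let $A$ project onto the orthogonal complement of $\mathrm{span}(DZ)$ in $\mathbb R^J$. We halt the transcript just before the first fit that violates one of the following conditions.

- **(R1)** $\pi_J\le c_0$.
- **(R2)** $\|Z\|\le3\sqrt n$, $\|w\|\le2\sigma\sqrt n$, $\sigma_{\min}(DZ)\ge c_0\sqrt n$, and
$$\|Z^\top DZ-|J|I\|\le C_0n(\sqrt\delta+\sqrt{\pi_J}),\qquad\|Z^\top Dw\|\le C_0\sigma n(\sqrt\delta+\sqrt{\pi_J}).$$
- **(R3)** $(I-UU^\top)Ab\ne0$.

Under these conditions $v$ and $u$ are almost surely well defined, as the proof of Lemma 2 shows. We take $c_0$ small enough that $\kappa_0:=1-d/(n(p_{\min}-c_0))$ satisfies $\kappa_0\gtrsim1$ and $1-\kappa_0\lesssim\delta$. Then (R1) gives $|J|-d\gtrsim n$.

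**Lemma 1.** *For suitable $c_0,C_0$, the following holds with probability $1-n^{-11}$. For both $j$ and every $J$ satisfying (R1), condition (R2) holds with $Z=XV$ for every matrix $V$ with orthonormal columns, including $V=I_d$.*

Let $\mathcal G(V,Z,U)$ be the law of $ZV^\top+(I-UU^\top)\tilde X(I-VV^\top)$, where $\tilde X$ is standard Gaussian. In the *refreshed process*, $X$ is replaced after every fit by a new draw from $\mathcal G$ at the updated state. Write $\tilde{\mathbb P}$ for its law.

**Lemma 2.** *Every event $\mathcal B$ determined by the transcript satisfies $\mathbb P(\mathcal B)\le e^{CN^2}\,\tilde{\mathbb P}(\mathcal B)^{1/4}$.*

Since $e^{CN^2}=n^{o(1)}$, we may work with the refreshed process. We do so until the last paragraph of this section.

**Lemma 3.** *Consider a fit satisfying (R1)–(R3), and let $\tau=d/(|J|-d)\asymp\delta$. On an enlarged probability space there is $g\sim\mathcal N(0,I_n)$, independent of the past, such that with conditional probability $1-n^{-60}$,*
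$$\beta z=\beta\tilde g+\tau(\rho-U\gamma),\qquad\beta\asymp\frac{\sqrt d}{n}\|\rho-U\gamma\|.\tag{3}$$
*Here $\tilde g=g+\mu Dg+e$, with a scalar $|\mu|\lesssim\ell^{-1/2}$ and a vector $\|e\|\lesssim\sqrt\ell$. Moreover,*
$$\|\tilde g\|\lesssim\sqrt n,\qquad\|U^\top D\tilde g\|\lesssim\sqrt\ell,\qquad\|Z^\top D\tilde g\|\lesssim\sqrt{n\ell}.\tag{4}$$

In particular,
$$z=\tilde g+\psi u\quad\text{with }0\le\psi\lesssim\sqrt d.\tag{5}$$
Define $\zeta=Z\alpha+\beta\tilde g-\tau U\gamma$. Then (3) reads $Xh=\zeta+\tau\rho$, so
$$(1+\tau)\rho=b-D\zeta,\qquad y^{(j)}-Xh=\Big(I-\frac d{|J|}D\Big)(y^{(j)}-\zeta).\tag{6}$$

Let $G$ consist of the initial $Z$ followed by the $N$ vectors $g$, with independent Gaussian vectors used after a halt. Then $G$ is a standard Gaussian matrix with $Q\le N+3$ columns. It is independent of $w$, and its first column is $a$. Let $G_q$ denote its first $q$ columns. For $h\in\mathrm{span}(V)$, let $\bar h\in\mathbb R^Q$ be $V^\top h$ padded with zeros.

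### 5.2 The mislabeled observations

At error $r$, about $nr$ observations have $|a_i|\lesssim r$, and these are the ones at risk of a wrong label. The following norm measures the typical size of a vector on them:
$$\|x\|_{(r)}=\sup_{\ell^3/n\le\lambda\le r}\ \max_{S\subset[n]}\ \frac{\|x_S\|}{(\|a_S\|^2/\lambda^2+n\lambda)^{1/2}}.$$
It is nondecreasing in $r$ and in each $|x_i|$. Also $\|a\|_{(r)}\le r$ and $\|x\|_{(r)}\le\ell^{-3/2}\|x\|$.

**Lemma 4.** *With probability $1-n^{-60}$, we have $\|Gk\|_{(1)}\lesssim\|k\|$ for all $k\in\mathbb R^Q$, $\|w\|_{(1)}\lesssim\sigma$, and $\|\mathbf 1\|_{(1)}\lesssim1$.*

Consequently $\|\tilde g-g\|_{(1)}\lesssim\ell^{-1/2}$ in Lemma 3.

Call an iterate *$(\varepsilon,r)$-Gaussian* if $\max_j\|h_j\|\le r$ and, for $j=1,2$,
$$y^{(j)}-Xh_j=\Lambda_j(y^{(j)}-\zeta_j),\qquad\|\zeta_j-G\bar h_j\|_{(r)}\le\varepsilon r,$$
for some vectors $\zeta_j$ and diagonal matrices $\Lambda_j$ with entries in $[\kappa_0,1]$.

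**Lemma 5.** *Fix $0<\varepsilon\le\varepsilon_0(K)$, and let $n$ be large in terms of $K$ and $\varepsilon$. With probability $1-2n^{-60}$, the following holds for all $r\in[r_*,\varepsilon^2]$ and all $(\varepsilon,r)$-Gaussian iterates, where $S=J_1\cap J_2^*$.*

*(a) $\|a_S\|^2\lesssim nr^3$, $|S|\lesssim nr$, and $|\langle x,a_S\rangle|\lesssim nr^2\|x\|_{(r)}$ for every $x$.*

*(b) $c\,s_2(s_1+s_2)^2-C\sqrt\varepsilon\,r^3\le\|a_S\|^2/n\le Cs_2(s_1+s_2)^2+C\sqrt\varepsilon\,r^3$.*

*(c) $\|G^\top a_S/n-\mathsf m\|\lesssim(\sqrt\delta+\varepsilon^{1/4})r^2$ for a vector $\mathsf m$ supported on coordinates $2,\dots,q$, with $\|\mathsf m\|\asymp s_1s_2$.*

*The same holds with the two components exchanged and $a$ replaced by $-a$.*

### 5.3 The induction

We work on the events of Lemmas 3–5, which together have probability at least $1-n^{-50}$. Constants are chosen in the order $B$, $\varepsilon$, $C_1$, $\bar c$, $n_0$. Suppose that the transcript does not halt at a fit that satisfies (R1) and violates (R2). We prove the following at the start of each round $t\le T$.

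- **(H1)** The iterate is $(\varepsilon,\max\{r_t,r_*\})$-Gaussian.
- **(H2)** If $t<T$, the iterate is $B$-balanced, and every column $u$ of $U$ has $\|u\|_{(r_t)}\le C_1/\sqrt n$.
- **(H3)** The transcript has not halted, and (2) holds for all earlier rounds.

For $t=0$, take $\zeta_j=Xh_j=G\bar h_j$, $\Lambda_j=I$ and $B\ge K$.

Now let $t<T$ and $r=r_t$. For small $\bar c$, (H3) gives $r_{i+1}\le r_i^{5/4}$ for $i<t$. Hence $2t+2\le N$, and $q\lesssim\log\log(1/r)$ throughout this round. Put $\omega=(\log(1/r))^{-1/2}$. Since $r\ge r_*$,
$$\sqrt r\le\omega,\qquad\ell^{-1/2}\le\omega,\qquad\sigma\le\omega r^{3/2},\qquad(\sqrt\delta+\sqrt r)(r^2+\sigma)\le2\omega F(r).\tag{7}$$
We also use $F(r)\le2r^{3/2}$. Below, $C'$ may depend on $K,B,C_1$, and $o(1)$ denotes a quantity bounded by $C'q\omega$. Such a quantity can be made arbitrarily small by decreasing $\bar c$.

Let $r'=\max\{C_2F(r),r_*\}\le r$ and $\Gamma=r'/(C_2F(r))\ge1$, where $C_2=C_2(K)$ is fixed in Step 3. We analyze a fit under the hypothesis that every current column $u$ of $U$ satisfies
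$$\|Du\|_{(r)}\le C_1/\sqrt n,\qquad\|u\|_{(r')}\le\Gamma C_1/\sqrt n.\tag{8}$$
Steps 1–3 use only the first inequality. For the first fit, (8) follows from (H2). Step 5 verifies it for the second fit. We use the notation of $j=1$, so that $b=a_S+Dw$. The argument for $j=2$ is the same.

**Step 1: $b$ is almost orthogonal to the past.** By balance, $s_2(s_1+s_2)^2\ge(r/B)^3$. If $\varepsilon$ is small in terms of $B$, Lemma 5(b) gives $\|a_S\|\asymp\sqrt{ns_2}\,(s_1+s_2)$. Lemma 5(a) gives $\pi_J\lesssim r$. So (R1) holds, and hence so does (R2). Since $\|w\|\le2\omega\sqrt n\,r^{3/2}$,
$$\|b\|\asymp\sqrt{ns_2}\,(s_1+s_2).\tag{9}$$
By (5) and (8), each column of $D(Z-G_q)$ has $\|\cdot\|_{(r)}$-norm at most $C'(\omega+\sqrt\delta)$. Apply Lemma 5(a) to these columns and to those of $DU$, and bound the noise terms by (R2). With (7), this gives
$$\|U^\top b\|\le C'\sqrt{qn}\,\omega r^{3/2},\qquad\|Z^\top b-G_q^\top a_S\|\le C'\sqrt q\,\omega nF(r).\tag{10}$$
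Also $\|G_q^\top a_S\|\lesssim nr^2$ by Lemma 5(c). Thus $\|U^\top b\|=o(1)\|b\|$, and $\|b-Ab\|\le\|Z^\top b\|/(c_0\sqrt n)=o(1)\|b\|$. This proves (R3), so Lemma 3 applies.

**Step 2: the old directions.** Since $\|\rho-U\gamma\|\le\|\rho\|\le\|b\|$, (3) gives $\beta\lesssim\sqrt\delta\,r^{3/2}$. By (4), the bounds (10) then also hold for $\tilde b=b-\beta D\tilde g$. The first identity in (6) is
$$(1+\tau)\rho=\tilde b-DZ\alpha+\tau DU\gamma.\tag{11}$$
Take its inner product with $Z\alpha+\tau U\gamma$, and use $Z^\top\rho=0$ and $U^\top\rho=\gamma$. The cross terms cancel. Since $\|DU\gamma\|\le\|\gamma\|$, we get
$$\|DZ\alpha\|^2+\tau\|\gamma\|^2\le\alpha^\top Z^\top\tilde b+\tau\gamma^\top U^\top\tilde b.$$
Hence $c_0^2n\|\alpha\|^2\le\|\alpha\|\|Z^\top\tilde b\|+\tau\|U^\top\tilde b\|^2/4$, and so
$$\|\alpha\|\le Cr^2+C'\sqrt q\,\omega F(r).\tag{12}$$
Next multiply (11) by $U^\top$. As $(1+\tau)I-\tau U^\top DU\succeq I$,
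$$\|\gamma\|\le\|U^\top\tilde b\|+\|Z\alpha\|\le C'\sqrt{qn}\,\omega r^{3/2}.\tag{13}$$
Finally multiply (11) by $Z^\top$, which gives $Z^\top DZ\alpha=Z^\top\tilde b+\tau Z^\top DU\gamma$. Insert (R2), (7), (10), (12), (13) and Lemma 5(c). Viewing $\mathsf m$ as a vector in $\mathbb R^q$, we obtain
$$\Big\|\alpha-\frac n{|J|}\mathsf m\Big\|\le C\varepsilon^{1/4}r^2+o(1)F(r).\tag{14}$$

**Step 3: the new direction.** By (11),
$$\|b\|\le(1+\tau)\|\rho\|+\beta\|\tilde g\|+\|Z\alpha\|+\tau\|\gamma\|.$$
The second term is $\lesssim\|\rho\|$ by Lemma 3. The last two terms are $o(1)\|b\|$, and so is $\|\gamma\|$. Therefore
$$\|\rho-U\gamma\|\asymp\|b\|,\qquad\beta\asymp\sqrt{\delta s_2}\,(s_1+s_2).\tag{15}$$
Mark the next iterate by a superscript $+$. The vectors $\nu$, $V\mathsf m$ and $v$ are mutually orthogonal, so (14) and (15) yield
$$s_1^+\asymp\|h_1^+\|\asymp s_1s_2+\sqrt{\delta s_2}\,(s_1+s_2).\tag{16}$$
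Indeed, the right side lies between $F(r)/B^2$ and $2F(r)$, so it absorbs the error in (14) once $\varepsilon$ and $\bar c$ are small. The constants in (16) depend only on $K$, and not on $B$. We fix $C_2$ so that $\|h_1^+\|\le C_2F(r)$.

**Step 4: $\zeta$ is almost Gaussian.** We have $G\bar h_1^+=G_q\alpha+\beta g$, so
$$\zeta-G\bar h_1^+=(Z-G_q)\alpha+\beta(\tilde g-g)-\tau U\gamma.$$
Use (5) and (8) column by column, and then (7), (12) and (13):
$$\|\zeta-G\bar h_1^+\|_{(r')}\le C'\Gamma\Big(\sqrt q\,(\omega+\sqrt\delta)\|\alpha\|+\omega\beta+\delta\sqrt{q/n}\,\|\gamma\|\Big)=o(1)\,r'.\tag{17}$$

**Step 5: the new column of $U$.** By (6), (17) and Lemma 4,
$$\|\rho\|_{(r')}\le\|b\|_{(r')}+\|\zeta\|_{(r')}\lesssim r'+\sigma\lesssim\Gamma r^{3/2}.$$
By (8) and (13), $\|U\gamma\|_{(r')}=o(1)\Gamma r^{3/2}$. By (9) and (15), $\|\rho-U\gamma\|\gtrsim\sqrt n\,(r/B)^{3/2}$. So the new column satisfies
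$$\|u\|_{(r')}\le CB^{3/2}\Gamma/\sqrt n.\tag{18}$$
We fix $C_1=CB^{3/2}$ with this $C$.

The second fit of the round uses $I-D$ in place of $D$, and $(I-D)\rho=0$. By (H2) and (13), the column created by the first fit therefore satisfies
$$\|(I-D)u\|_{(r)}\le\frac{\|U\gamma\|_{(r)}}{\|\rho-U\gamma\|}=\frac{o(1)}{\sqrt n}.$$
Together with (18) and (H2), this proves (8) for the second fit.

**Step 6: closing the induction.** Estimate (16) for both components gives (2) for round $t$, and hence (H3). It also gives
$$\max\{r_{t+1},r_*\}\le r'\le C'\max\{r_{t+1},r_*\}.$$
So (6) and (17) give (H1).

The right side of (16) and its counterpart for $j=2$ differ by a factor of at most $\sqrt B$. The new iterate is therefore $C_3\sqrt B$-balanced, with $C_3=C_3(K)$. We choose $B=\max\{K,C_3^2\}$. If $r_{t+1}\ge r_*$, then $\Gamma=1$, and (8) and (18) give the rest of (H2). This completes the induction.

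**Return to the original process.** At time $T$, (H1) and Lemma 5(a) show that the set $\mathcal S$ of observations mislabeled by $\theta^{(T)}$ satisfies
$$|\mathcal S|\lesssim nr_*,\qquad\|a_{\mathcal S}\|^2\lesssim nr_*^3.\tag{19}$$
Thus, with $\tilde{\mathbb P}$-probability at least $1-n^{-50}$, one of two things happens. Either the transcript halts at a fit that satisfies (R1) and violates (R2), or it reaches time $T$ and (2) and (19) hold. This event is determined by the transcript. By Lemma 2, it has $\mathbb P$-probability at least $1-n^{-11}$. Lemma 1 rules out the first alternative, except with probability $n^{-11}$. The theorem follows. ∎

## 6 CONCLUSION

With reused data, the local error of AM follows the map $r\mapsto r^2+\sqrt{d/n}\,r^{3/2}$ up to constants. The exponent $3/2$ of [GR20] is therefore the true one for $n\asymp d$, and it governs the number of rounds to exact recovery. Our proof covers two components and balanced, data-independent starts. It does not cover more components, or starts computed from the same observations. With noise, it does not describe the iterates after time $T+1$.

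## SUPPLEMENTARY MATERIAL

We use three standard facts about an $m\times m'$ standard Gaussian matrix $Y$.

- **(F1)** [DS01] With probability $1-2e^{-x^2/2}$, $\|Y\|\le\sqrt m+\sqrt{m'}+x$ and, if $m\ge m'$, $\sigma_{\min}(Y)\ge\sqrt m-\sqrt{m'}-x$.
- **(F2)** [Mui82] Let $m\ge m'$ and $W=Y^\top Y$. Then $\det W$ is distributed as a product of independent $\chi^2_{m-i}$ variables, $0\le i<m'$. For a fixed unit vector $e$, $e^\top W^{-1}e\sim1/\chi^2_{m-m'+1}$.
- **(F3)** (Hanson–Wright [RV13] and a net.) For a fixed symmetric $M$, with probability $1-2e^{-x}$,
$$\|YMY^\top-(\operatorname{tr}M)I\|\lesssim\|M\|\big(\sqrt{m'(m+x)}+m+x\big).$$

### A.1 Proof of Lemma 1

It suffices to treat $V=I_d$. The bounds on $\|X\|$ and $\|w\|$ follow from (F1). At most $\exp(nc_0\log(e/c_0))$ sets satisfy (R1). For all small $c_0$, each has $\sqrt{|J|}-\sqrt d\ge c\sqrt n$, with $c$ independent of $c_0$. So (F1) and a union bound give $\sigma_{\min}(DX)\ge c_0\sqrt n$.

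Write $w=\sigma w'$ with $w'$ standard Gaussian, and let $\bar X=[X,w']$. By (F1) and $d\ge\ell^2$, the Gram matrix of the rows of $\bar X$ in $J_j^*$ is within $Cn\sqrt\delta$ of $|J_j^*|I$. By (F1) and a union bound, every set of $m\ge1$ rows has squared operator norm
$$\lesssim d+m\log(en/m)\lesssim n(\delta+\sqrt{m/n}).$$
Add the rows in $J\setminus J_j^*$ and remove those in $J_j^*\setminus J$. This gives $\|\bar X^\top D\bar X-|J|I\|\lesssim n(\sqrt\delta+\sqrt{\pi_J})$, which contains the last two bounds in (R2). ∎

### A.2 Proof of Lemma 2

**The conditional law after one fit.** Let $X\sim\mathcal G(V,Z,U)$ given the transcript so far, and let (R1)–(R3) hold. Let $V_\perp$ be an orthonormal basis of $V^\perp$, with $d'=d-q$ columns. Then $H=XV_\perp$ is a standard Gaussian map from $\mathbb R^{d'}$ to $E=U^\perp$. Put $\Sigma=\Pi_EA\Pi_E$ and $b_E=\Pi_EAb\ne0$.

Eliminating $\alpha$ from the least squares problem shows that $\xi=V_\perp^\top h$ satisfies $\rho=A(b-H\xi)$ and
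$$H^\top\tilde\rho=0,\qquad\tilde\rho:=\rho-U\gamma=b_E-\Sigma H\xi.\tag{20}$$
We have $0\preceq\Sigma\preceq I$ and $\operatorname{rank}\Sigma\le|J|$. Also $\Sigma$ is the identity on $E\cap\operatorname{range}(A)$, which has dimension at least $|J|-2q>d$. So, almost surely, $H^\top\Sigma H$ is invertible, $H^\top b_E\ne0$, and $b_E\notin\operatorname{range}(\Sigma H)$. In particular $\xi\ne0$ and $\tilde\rho\ne0$.

Identify $v$ with $\xi/\|\xi\|$, so that $z=Hv$. Since $z\perp\tilde\rho$, the quantities
$$\beta=\frac{\langle z,b_E\rangle}{\langle z,\Sigma z\rangle},\qquad\tilde\rho=b_E-\beta\Sigma z,\qquad u=\tilde\rho/\|\tilde\rho\|$$
are functions of $z$ alone. Choose piecewise smooth orthonormal bases $R(v)$ of $v^\perp$ and $P(z)$ of $E\cap u^\perp$. Then, for a unique matrix $M$,
$$H=zv^\top+P(z)MR(v)^\top.\tag{21}$$
Conversely, if $\beta(z)>0$ and $\tilde\rho(z)\ne0$, then $\xi=\beta v$ solves (20) for the matrix (21). So $(v,z,M)\mapsto H$ is a bijection from this domain, up to null sets.

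We compute its Jacobian. Write $H'=PM$ and $dv=R\,d\vartheta$. In orthonormal coordinates, $dH$ has the three blocks
$$(dH)v=dz-H'd\vartheta,\qquad R^\top(dH)^\top u=-\frac{H'^\top d\tilde\rho}{\|\tilde\rho\|},$$
$$P^\top(dH)R=dM+(\text{terms in }dz,d\vartheta).$$
For $dz\perp u$, differentiation gives $d\tilde\rho=-\beta\Sigma_z\,dz$, where
$$\Sigma_z=\Sigma-\frac{\Sigma zz^\top\Sigma}{\langle z,\Sigma z\rangle}.$$
Substitute $dz=dz'+H'd\vartheta$, which preserves volume, and note that $H'd\vartheta\perp u$. The differential becomes block triangular in $(dz',d\vartheta,dM)$. Its determinant has absolute value
$$(\beta/\|\tilde\rho\|)^{d'-1}\det(M^\top\Sigma'M),\qquad\Sigma'=P^\top\Sigma_zP.$$

Moreover $\|H\|_F^2=\|z\|^2+\|M\|_F^2$, and a standard Gaussian $M$ corresponds to $\mathcal G$ at the updated state. Therefore, given $(v,z)$, the law of $X$ has density
$$f=\det(M^\top\Sigma'M)\big/\mathbb E\det(M^\top\Sigma'M)$$
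with respect to $\mathcal G$ at the updated state. The expectation is over a standard Gaussian $M$.

**Moments of the density.** We have $0\preceq\Sigma'\preceq I$ and $\operatorname{rank}\Sigma'\le|J|$. The vectors of $E\cap\operatorname{range}(A)$ orthogonal to $z$ and $u$ give the eigenvalue $1$ with multiplicity at least $m_0=|J|-2q-2$. So $\Sigma'$ lies between orthogonal projections of ranks $m_0$ and at most $|J|$. The determinant is monotone on positive semidefinite matrices, and
$$\mathbb E(\chi_m^2)^N=m(m+2)\cdots(m+2N-2)\le(m+N)^N.$$
Hence (F2) and $m_0-d\gtrsim n$ give
$$\|f\|_{L^N}\le\prod_{i=0}^{d'-2}\frac{|J|-i+N}{m_0-i}\le\exp\Big(\frac{d(2q+2+N)}{m_0-d}\Big)\le e^{CN}.$$

**All fits.** Let $\mathbb P_k$ be the law of the transcript when $X$ is redrawn after each of the first $k$ fits and is kept afterwards. Then $\mathbb P_0=\mathbb P$ and $\mathbb P_N=\tilde{\mathbb P}$.

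The processes $\mathbb P_{k-1}$ and $\mathbb P_k$ agree through fit $k$, and the matrix entering that fit has conditional law $\mathcal G$. In both, the rest of the transcript is the same function of the transcript so far and the current matrix. The two conditional laws of that matrix differ by the density $f$, where we take $f=1$ after a halt. Hölder's inequality gives
$$\mathbb P_{k-1}(\mathcal B)\le e^{CN}\,\mathbb P_k(\mathcal B)^{1-1/N}.$$
Iterate this bound and use $(1-1/N)^N\ge1/4$. ∎

### A.3 Proof of Lemma 3

Keep $H$, $\xi$ and $d'$ from Section A.2. Let $\hat\xi=\xi/\|\xi\|$ and $\eta=\sqrt{\ell/d}\le\ell^{-1/2}$. Let $L$ be spanned by $b$ and the columns of $DZ$, $DU$ and $(I-D)U$. This space is invariant under $D$, contains the columns of $U$, and has dimension $\mathcal O(q)$. Define the orthogonal projections
$$\Pi_0=\Pi_L-UU^\top,\qquad\Pi_1=D(I-\Pi_L),\qquad\Pi_2=(I-D)(I-\Pi_L).$$
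The matrices $Y=\Pi_0H$, $H_1=\Pi_1H$ and $H_2=\Pi_2H$ are independent and standard Gaussian on the respective ranges. With $W=H_1^\top H_1$, the least squares objective equals
$$\|D(b-Z\alpha-Y\xi)\|^2+\xi^\top W\xi.$$
Thus $\xi$ is a function of $(Y,W)$. Put $\rho_0=\Pi_0\rho$. Since $\Pi_1\rho=-H_1\xi$, $\Pi_2\rho=0$ and $H^\top\rho=0$,
$$\rho-U\gamma=\rho_0-H_1\xi,\qquad W\xi=Y^\top\rho_0.\tag{22}$$

**Traces.** The matrix $W$ is Wishart with $m_1=|J|-\mathcal O(q)$ degrees of freedom. Each estimate below holds with probability $1-n^{-70}$. By (F1), $\|W^{-1}\|\lesssim1/n$. By (F2), $(W^{-1})_{ii}\sim1/\chi^2_{m_1-d'+1}$.

Block inversion gives $(W^{-2})_{ii}=(W^{-1})_{ii}^2(1+\|k\|^2)$, where $k$ is the regression coefficient of column $i$ of $H_1$ on the other columns. By (F2), $\|k\|^2\sim\chi^2_{d'-1}/\chi^2_{m_1-d'+2}$. Chi-square concentration and a union bound over $i$ now give
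$$\operatorname{tr}W^{-1}=(1+\mathcal O(\eta))\tau,\qquad\operatorname{tr}W^{-2}=(1+\mathcal O(\eta))\tau_2,\qquad\tau_2=\frac{d|J|}{(|J|-d)^3}.$$
By (F3), conditionally on $W$,
$$\|YW^{-1}Y^\top-\tau\Pi_0\|\lesssim\eta\tau,\qquad\|YW^{-2}Y^\top-\tau_2\Pi_0\|\lesssim\eta\tau_2.$$
These are operator norm bounds, so they apply to the random vector $\rho_0$. With (22), they give
$$\beta^2=(1+\mathcal O(\eta))\tau_2\|\rho_0\|^2,\qquad\|H_1\xi\|^2=(1+\mathcal O(\eta))\tau\|\rho_0\|^2,\tag{23}$$
and $Y\xi=\tau\rho_0+\beta e_0$, where $e_0\in L$ and $\|e_0\|\lesssim\eta\tau/\sqrt{\tau_2}\lesssim\sqrt\ell$. In particular $\|\rho-U\gamma\|\asymp\|\rho_0\|$, which proves the estimate for $\beta$ in (3).

**The Gaussian vector.** Given $(Y,W)$, the direction of $H_1\hat\xi$ is uniform in the range of $\Pi_1$. The vector $H_2\hat\xi$ is an independent standard Gaussian in the range of $\Pi_2$. Draw independent $\chi\sim\chi_{m_1}$ and $g_L\sim\mathcal N(0,\Pi_L)$, and set
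$$g=\chi\,\frac{H_1\hat\xi}{\|H_1\hat\xi\|}+H_2\hat\xi+g_L.$$
Then $g\sim\mathcal N(0,I_n)$ given the past. By (22), $\beta z=Y\xi+H_1\xi+H_2\xi$ equals $\tau(\rho-U\gamma)+\beta\tilde g$, where
$$\tilde g=(1+\mu)\Pi_1g+\Pi_2g+e_0,\qquad1+\mu=(1+\tau)\|H_1\hat\xi\|/\chi.$$
Since $(1+\tau)^2\tau/\tau_2=|J|$, (23) gives $|\mu|\lesssim\eta$. So $\tilde g=g+\mu Dg+e$ with $e=e_0-(I+\mu D)g_L$, and $\|e\|\lesssim\sqrt\ell$. Finally, $\|g\|\lesssim\sqrt n$ and $\Pi_L\tilde g=e_0$, which give (4). ∎

### A.4 Proof of Lemma 4

Let $x$ be either $\mathbf 1$ or a standard Gaussian vector independent of $a$. Then $\mathbb Ee^{x_i^2/4}\le\sqrt2$ and $\mathbb Ee^{-a_i^2/\lambda^2}\le\lambda/\sqrt2$. Hence
$$\mathbb E\sum_{S\subset[n]}\exp\Big(\frac{\|x_S\|^2}4-\frac{\|a_S\|^2}{\lambda^2}\Big)\le(1+\lambda)^n\le e^{n\lambda}.$$
By Markov's inequality, with probability $1-e^{-n\lambda}$, every $S$ satisfies $\|x_S\|^2\le4\|a_S\|^2/\lambda^2+8n\lambda$.

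Apply this to $\mathbf 1$, to $w/\sigma$ if $\sigma>0$, and to $Gk$ for $k$ in a $1/2$-net of the unit vectors with first coordinate zero. Take a union bound over the dyadic $\lambda\in[\ell^3/n,1]$. The failure probability is at most $C\ell\,5^Qe^{-\ell^3}$. Passing to all $\lambda$ and all such $k$ costs a constant factor. The first column of $G$ is covered by $\|a\|_{(1)}\le1$. ∎

### A.5 Proof of Lemma 5

**Reduction to fixed sets.** Work on the event of Lemma 4. Let $k_j^\circ$ be $\bar h_j$ with its first coordinate set to zero, so that $\|k_j^\circ\|=s_j$. Round it towards zero to $k_j\in n^{-2}\mathbb Z^Q$. Put $\phi_j=Gk_j$ and $E_j=\zeta_j-w-\phi_j$. Since $\sigma\le r^{3/2}$ and $r\le\varepsilon^2$,
$$\|E_j\|_{(r)}\lesssim\varepsilon r+\sigma+r^2+\sqrt Q\,n^{-2}\lesssim\varepsilon r.$$
An index $i\in J_2^*$ lies in $S$ exactly when $|a_i-\phi_{1i}-E_{1i}|\le\kappa_i|\phi_{2i}+E_{2i}|$, where $\kappa_i=(\Lambda_2)_{ii}/(\Lambda_1)_{ii}\in[\kappa_0,1/\kappa_0]$. Define
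$$\mathcal E(\kappa,\eta)=\{i\in J_2^*:|a_i-\phi_{1i}|\le\kappa|\phi_{2i}|+\eta|a_i|\}.$$
Let $\mathcal E_-\subset\mathcal E_0\subset\mathcal E_+$ correspond to $(\kappa,\eta)=(\kappa_0,-\sqrt\varepsilon)$, $(1,0)$ and $(1/\kappa_0,\sqrt\varepsilon)$. Let
$$\mathcal D=\{i:|E_{1i}|+|E_{2i}|/\kappa_0\ge\sqrt\varepsilon\,|a_i|\}.$$
Outside $\mathcal D$, the triangle inequality gives $\mathcal E_-\subset S\subset\mathcal E_+$, however ties are broken. The definition of the norm, with $\lambda=r$, gives $\varepsilon\|a_{\mathcal D}\|^2\lesssim\varepsilon^2(\|a_{\mathcal D}\|^2+nr^3)$. For small $\varepsilon_0$, it follows that
$$\|a_{\mathcal D}\|^2\lesssim\varepsilon nr^3.\tag{24}$$

**Expectations.** Fix lattice points $k_1,k_2$ with first coordinate zero and norm at most $r$, and let $\mathcal E$ be one of the three sets. Consider one row $(a,g')$ of $G$ with index in $J_2^*$, and drop the index. The variable $R=|\phi_1|+|\phi_2|/\kappa_0$ is independent of $a$, and $|a|\le2R$ on $\mathcal E$.

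Given $g'$, the set of values of $a$ allowed by $\mathcal E$ differs from the interval $[\phi_1-\kappa|\phi_2|,\phi_1+\kappa|\phi_2|]$ by a set of length at most $4|\eta|R$. On $[-2R,2R]$, the density of $a$ is $(2\pi)^{-1/2}+\mathcal O(R^2)$. Integrating over $a$ gives
$$\mathbb E[a^2\mathbf 1_{\mathcal E}]=\frac1{\sqrt{2\pi}}\,\mathbb E\Big[2\kappa|\phi_2|\phi_1^2+\frac23\kappa^3|\phi_2|^3\Big]+\mathcal O(\sqrt\varepsilon\,r^3),\tag{25}$$
$$\mathbb E[g'a\mathbf 1_{\mathcal E_0}]=\frac2{\sqrt{2\pi}}\,\mathbb E\big[g'\phi_1|\phi_2|\big]+\mathcal O(r^4).\tag{26}$$
On coordinates $2,\dots,Q$,
$$\mathbb E\big[g'g'^\top|\phi_2|\big]=\sqrt{2/\pi}\,\Big(\|k_2\|I+\frac{k_2k_2^\top}{\|k_2\|}\Big),$$
read as $0$ if $k_2=0$. So the main term of (25) is $\asymp\|k_2\|(\|k_1\|+\|k_2\|)^2$. It varies by $\mathcal O(\delta r^3)$ over $\kappa\in[\kappa_0,1/\kappa_0]$. The main term of (26) is
$$m(k_1,k_2)=\frac2\pi\Big(\|k_2\|I+\frac{k_2k_2^\top}{\|k_2\|}\Big)k_1.$$
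This function has norm $\asymp\|k_1\|\|k_2\|$ and is $\mathcal O(r)$-Lipschitz on the ball of radius $r$. We set $\mathsf m=p_2\,m(k_1^\circ,k_2^\circ)$. Replacing $k_j$ by $k_j^\circ$ changes the two main terms by $\mathcal O(\varepsilon r^3)$ and $\mathcal O(\varepsilon r^2)$.

**Concentration.** Since $\mathbb P(\mathcal E\mid g')\le2R$, for every integer $p\ge2$ and every coordinate $g$ of the row,
$$\mathbb E(a^2\mathbf 1_{\mathcal E})^p\le r\,(Cr^2)^p\,p!,\qquad\mathbb E|ga\mathbf 1_{\mathcal E}|^p\le r\,(Cr)^p\,p!.$$
By Bernstein's inequality, with probability $1-Ce^{-x}$, the corresponding sums over $J_2^*$ deviate from their means by at most $Cr^2(\sqrt{nrx}+x)$ and $Cr(\sqrt{nrx}+x)$.

These bounds increase with $r$, so it suffices to apply them with $r$ replaced by $\max_j\|k_j\|$. Take $x=CQ\ell$, and a union bound over the coordinates and the at most $(3n^2)^{2Q}$ lattice pairs. Since $nr\ge\ell^3$, the deviation of $\|a_{\mathcal E}\|^2$ is $\lesssim(Q/\ell)nr^3$. The deviation of $G^\top a_{\mathcal E_0}$ has norm $\lesssim(Q/\ell)nr^2$. For large $n$, $Q/\ell\le\varepsilon$.

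**Conclusion.** The inclusions, (24) and (25) give (b), and hence $\|a_S\|^2\lesssim nr^3$. The definition of the norm then gives $\|x_S\|\lesssim\sqrt{nr}\,\|x\|_{(r)}$. Part (a) follows by taking $x=\mathbf 1$ and by Cauchy–Schwarz.

For (c), the vector $a_S-a_{\mathcal E_0}$ is supported on $S'=\mathcal D\cup(\mathcal E_+\setminus\mathcal E_-)$. By (24) and (25), $\|a_{S'}\|^2\lesssim(\delta+\sqrt\varepsilon)nr^3$. By Lemma 4, $\|(Gk)_{S'}\|\lesssim\sqrt{nr}$ for every unit vector $k$. Therefore
$$\|G^\top(a_S-a_{\mathcal E_0})\|\lesssim(\sqrt\delta+\varepsilon^{1/4})nr^2.$$
The first coordinate of $G^\top a_{\mathcal E_0}$ is $\mathcal O(nr^3)$, and (26) gives the others. This proves (c). The other component is symmetric. ∎

### A.6 Proof of Theorem 2

Work on the event from Section 5, on which Lemma 1, (2) and (19) hold.

**Counting the rounds.** Let $L_t=\log(1/r_t)$ and $L_\delta=\log(1/\delta)$. By (2), for $t<T$,
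$$L_{t+1}=\min\{2L_t,\ (3L_t+L_\delta)/2\}+\mathcal O(1).$$
For small $\bar c$, $L_0$ is much larger than the $\mathcal O(1)$ term. Let $t_1$ be the first $t\le T$ with $L_t>L_\delta$, or $T$ if there is none. Summing geometric series gives $L_t\asymp2^tL_0$ for $t\le t_1$. For $t_1\le t<T$,
$$L_{t+1}+L_\delta=\tfrac32(L_t+L_\delta)+\mathcal O(1),$$
so $L_t\asymp(3/2)^{t-t_1}L_{t_1}$ for $t_1\le t\le T$. If $0<t_1<T$, then $L_{t_1}\asymp L_\delta$.

Multiplying $\log(1/r)$ by a constant changes $\Psi(r)$ by $\mathcal O(1)$. Hence $\Psi(r_T)=\Psi(r_0)+T+\mathcal O(1)$. Finally, $L_{T-1}\le\log(1/r_*)<L_T\le3L_{T-1}$, so $\Psi(r_T)=\Psi(r_*)+\mathcal O(1)$.

**The next round.** In either fit of round $T$, (19) gives $\|b\|\lesssim\sqrt n\,(r_*^{3/2}+\sigma)\lesssim\sqrt n\,r_*^{3/2}$. Lemma 1 gives $\|h\|\le\|b\|/(c_0\sqrt n)$. So $r_{T+1}\lesssim r_*^{3/2}$.

**Exact recovery.** Let $\sigma=0$, so that $r_*=\ell^3/n$. Fix $j$. Let $M=\sum_{i\in J_j^*}x_ix_i^\top$, let $M_{-i}$ omit index $i$ if it is present, and put $P_{il}=x_i^\top M^{-1}x_l$. For $i\in J_j^*$, the Sherman–Morrison formula gives
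$$x_i^\top M^{-1}=\frac{x_i^\top M_{-i}^{-1}}{1+x_i^\top M_{-i}^{-1}x_i}.$$
For $l\ne i$, the vector $x_i$ is independent of $M_{-i}^{-1}x_l$. By (F1) and Gaussian tail bounds, with probability $1-n^{-10}$,
$$|P_{il}|\lesssim\sqrt{\ell/n}\ \ (i\ne l),\qquad0\le P_{ii}\lesssim1,\qquad1-P_{ii}\gtrsim1\ \ (i\in J_j^*).$$

Let $J$ and $h$ belong to the fit for component $j$ in round $T$. Define $f_i=b_i-\langle x_i,h\rangle$ on $J\setminus J_j^*$, $f_i=\langle x_i,h\rangle$ on $J_j^*\setminus J$, and $f_i=0$ elsewhere. The normal equations read $Mh=X^\top f$. By (19), $f$ has $\mathcal O(\ell^3)$ nonzero entries, and $\|f\|\le\|b\|+\|Xh\|\lesssim\ell^{9/2}/n$. Therefore
$$\langle x_i,h\rangle=P_{ii}f_i+e_i,\qquad|e_i|\lesssim e_*:=\ell^{13/2}n^{-3/2}.$$
We solve this for the residual of observation $i$ under $\theta_j^{(T+1)}$.

- If $i\in J_j^*$, the residual is $-e_i$ or $-e_i/(1-P_{ii})$. Its size is at most $Ce_*$.
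- If $i\notin J_j^*$, it is $\pm a_i-e_i$ or $(\pm a_i-e_i)/(1+P_{ii})$. Its size is at least $c|a_i|-Ce_*$.

So $\theta^{(T+1)}$ labels every observation correctly unless $\min_i|a_i|\le Ce_*$. That event has probability $\mathcal O(\ell^{13/2}n^{-1/2})$. With correct labels, $\theta^{(T+2)}=\theta^*$, and this point is fixed because no $a_i$ vanishes. The lower bound in (2) gives $r_t>0$ for all $t\le T$, so recovery does not occur before time $T+1$. The total failure probability is at most $n^{-1/3}$ for large $n$. ∎
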